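# The Resolution Limit of Flow Control with Quantized Marking

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine, up to constant factors, how closely a source can hold its optimal rate when it sees the price only through the rounded number of marks in an integer window. On a link shared with one exactly informed source, we prove a lower bound for all source algorithms that must recover from a change of capacity, and we match it with a memoryless rule. When curvature and window size each vary by a bounded factor, the optimal error has a closed form in terms of rational approximations to the marginal utility. The error bound of Mehyar, Spanos and Low is of the best possible order for some utilities and arbitrarily far from it for others. For quadratic utilities of curvature $1/\alpha$ and almost every linear coefficient, the exponent in their threshold $\alpha^{1/2}$ can be lowered to $1/3$, and on the shared link no further. The memoryless rule also confines all rates in any network whose optimum is sufficiently interior, provided the stepsize is small enough.**

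## I. Introduction

Congestion control protocols can be studied as distributed methods for maximizing total utility [10], [11]. In the dual-gradient algorithm of Low and Lapsley [11], links adjust prices and each source responds to the sum of the prices on its path. Mehyar, Spanos and Low [13] analyzed this algorithm when the sources have to estimate that sum.

Their main example is the quantization error of marking. A source with window $x$ sees the price only to the nearest multiple of $1/x$. If $\alpha$ bounds the sensitivity of rate to price, the resulting rate error is at most $\alpha/(2x)$. From this they derive a region to which the link load keeps returning. The region loses its lower bound when the capacity falls below a threshold of order $\sqrt\alpha$.

We ask how much of this error is forced by the marks, and how much comes from estimating the price by the marked fraction. Suppose that windows are of order $m$ and the curvature is of order $1/\alpha$, so that the bound of [13] is of order $B=\alpha/m$. On a two-source link we show that the marked-fraction estimator has worst-case error at least of order $\min\{m,B\}$ for every such utility. The best source algorithm has error of order

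$$\min\{m,\ \lambda+hB/\lambda\}.$$

Here $\lambda\in[1,\sqrt B]$ measures how hard the marginal utility is to approximate by fractions, and $h\in[0,1/2]$ measures how far $xU'(x)$ is from a line with the corresponding rational slope. The orders $B$, $\sqrt B$ and $1$ all occur.

Other work on imperfect prices treats probabilistic marking [2], encodes the price with side information from packet headers [3], designs quantized messages [12], [14], or bounds the effect of errors of a given size [1]. That integer windows can lock at unfair values was observed in [9]. We know of no earlier lower bound over all source algorithms for the quantizer of [13], and of no improvement on the order of its error.

The idea behind the analysis is that a window is both an action and a choice of quantizer. A source that stays near its optimum can detect a price change only through the rounding thresholds of nearby windows. The useful windows are therefore those whose rounding error is largest, while the marked-fraction estimator can come to rest only where it is small. Using the control to draw information from a quantizer goes back to Delchamps [5]. Our rule is the up-and-down method of Dixon and Mood [6], run on a specially chosen set of windows.

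## II. Model, Assumptions, and Notation

Round-trip times equal 1, as in the single-source simulations of [13], so rates and windows coincide. Windows are integers. We omit the source index $s$ when possible, and assume the following of each source:

**C1:** The range is $I=[m,M]$, with integers $1\le m<M$. The utility $U$ is twice continuously differentiable on $I$, and $P:=U'$ takes values in $[0,1]$.

**C2:** $1/\alpha\le -U''\le\kappa/\alpha$ on $I$.

Put $H=M-m$, and note that $H\le\alpha$. The demand $F(q)$ is the maximizer of $U(x)-qx$ over $I$. It is nonincreasing and $\alpha$-Lipschitz, and it inverts $P$ on $P(I)$. The symbols $\asymp,\lesssim,\gtrsim$ hide constants that depend only on $\kappa$, unless stated otherwise.

With routing matrix $R$ and capacities $c$, the links run

$$p(t+1)=[\,p(t)+\gamma(Rx(t)-c)\,]^+, \tag{1}$$

and the path prices are $q=R^{\mathsf T}p$. A source that sent $x(t)$ receives the feedback $K(x(t),q(t+1))$ and then chooses $x(t+1)\in I\cap\mathbb Z$. For each $w$, the function $K(w,\cdot)$ is integer valued, nondecreasing and right-continuous. The marking model of [13] is

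$$K(w,q)=\min\{w,\lfloor wq+\tfrac12\rfloor\}. \tag{2}$$

A *rule* is any method of choosing windows from past windows and feedback. It may use unlimited memory and randomness. It may know everything about the system except the capacities and the initial prices.

Our lower bounds use the following *test network*. The source shares one link with a competitor that sees the price exactly and has utility $2x-x^2/(2\alpha)$ on $[0,2\alpha]$. The competitor thus sends at the real rate $\alpha(2-p)$. For $u\in I$, the capacity $c(u)=u+\alpha(2-P(u))$ makes $u$ the optimal rate of our source and $P(u)$ the optimal price. With $g=\gamma\alpha$, (1) becomes

$$p(t+1)=\Big[(1-g)p(t)+g\Big(P(u)+\frac{x(t)-u}{\alpha}\Big)\Big]^+. \tag{3}$$

In this network we take $p(0)\in[0,2]$ and $0<g\le1$, so the price stays in $[0,2]$. This covers all stepsizes allowed by [11], whose condition here is $g<1$.

**Definition:** A rule has *accuracy* $\Delta$ on $J\subseteq I$ if the following holds in the test network for all $u,u'\in J$, all $p(0)$ and all $T\ge0$. If the capacity is $c(u)$ before time $T$ and $c(u')$ from then on, then almost surely $\limsup_t|x(t)-u'|\le\Delta$. When $J$ is not mentioned, $J=I$.

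This differs from the attraction regions of [13] in two ways, both needed for a meaningful lower bound. First, we require eventual confinement, since a rule that sweeps through its range returns to every window. Second, we measure the source rate, since a source that always sends $M$ drives the load mismatch in (3) to zero.

## III. Blind Intervals and the Lower Bound

**Definition:** An open interval $J\subset I$ is *blind* if $K(w,\cdot)$ is constant on $P(J)$ for every integer $w\in J$. The *resolution* $r$ is the supremum of the lengths of blind intervals.

An interval containing no integer is blind, so $1\le r\le H$. We first show that an accurate rule can never stop using informative windows.

**Lemma 1:** Let $Q=[u-\delta,u+5\delta]\subseteq I$, and suppose that a rule has accuracy $\Delta<\delta$ on $Q$. At the constant capacity $c(u)$, almost surely there are infinitely many $t$ for which $K(x(t),\cdot)$ is not constant on $P(Q)$.

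**Proof.** By C2, whenever $[z-d,z+d]\subseteq I$,

$$[P(z)-d/\alpha,\ P(z)+d/\alpha]\subseteq P([z-d,z+d]). \tag{4}$$

Almost surely $\limsup|x(t)-u|\le\Delta$, and then (3) gives $\limsup|p(t)-P(u)|\le\Delta/\alpha$. Suppose the lemma fails. Then there are a fixed $T$ and an event of positive probability on which, for all $t\ge T$,

$$|x(t)-u|\le\delta,\qquad p(t)\in P(Q),\qquad K(x(t),\cdot)\text{ is constant on }P(Q).$$

Run the system again with the same random choices, changing the capacity at time $T$ to $c(u')$, where $u'=u+2\delta$. Call the new trajectory $(x',p')$. We claim that on this event $x'(t)=x(t)$ and $p'(t)\in P(Q)$ for all $t\ge T$.

The claim holds at $T$. If it holds up to $t$, then $|x'(t)-u'|\le3\delta$. Since $Q=[u'-3\delta,u'+3\delta]$, (3) and (4) express $p'(t+1)$ as a convex combination of two points of $P(Q)$. The two runs therefore receive the same feedback and choose the same next window.

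Thus $|x'(t)-u'|\ge\delta>\Delta$ for all $t\ge T$ with positive probability, a contradiction. ■

**Theorem 1:** In the test network, if $J$ is blind, no rule has accuracy less than $|J|/6$ on $J$. In particular, no rule has accuracy less than $r/6$.

**Proof.** Otherwise choose $\Delta<\delta<|J|/6$ and $Q\subset J$ in Lemma 1. Eventually every window lies in $J$, so its feedback is constant on $P(Q)$. This contradicts the lemma. ■

The theorem also bounds the error $e(t)=x(t)-F(p(t))$ on which the analysis of [13] rests. For $g\le1/2$, (3) gives

$$|p(t+1)-P(u)|\le(1-g)|p(t)-P(u)|+\gamma|e(t)|.$$

Hence $\limsup|x(t)-u|\le2\limsup|e(t)|$, and no rule can guarantee $\limsup|e(t)|\le E$ with $E<r/12$.

## IV. Confinement under a Memoryless Rule

If $r=H$, every rule is always within $r$ of the optimum, so assume $r<H$. Put $N=\lceil H/r\rceil-1$ and $\ell=H/N$, so that $r<\ell\le2r$. None of the intervals

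$$J_i=(m+(i-1)\ell,\ m+i\ell),\qquad i=1,\dots,N,$$

is blind. We can therefore choose an integer $w_i\in J_i$ and a jump point $\theta_i\in P(J_i)$ of $K(w_i,\cdot)$. Then $\theta_1>\dots>\theta_N>0$, and a source sending $w_i$ learns whether $q\ge\theta_i$.

**Definition:** The *ladder rule* starts at any of the *rungs* $w_i$. From $w_i$ it moves to $w_{\max\{i-1,1\}}$ if $q\ge\theta_i$, and to $w_{\min\{i+1,N\}}$ otherwise.

The next window depends only on the current window and its feedback. The rule is thus the algorithm of [13] with a different price estimator. Two properties follow from the construction:

**L1:** In $j$ steps the window changes by at most $(j+1)\ell$. In $j$ consecutive moves in one direction it changes by at least $(j-1)\ell$.

**L2:** If $F(q)\ge w_i+\ell$, the rule moves up one rung. If $F(q)\le w_i-\ell$, it moves down one rung.

### Two-Source-Single-Link

**Theorem 2:** In the test network the ladder rule has accuracy $22r$ for every $0<\gamma\le1/\alpha$. The optimal accuracy therefore lies between $r/6$ and $22r$.

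**Proof.** It suffices to treat a constant capacity $c(u)$ and an arbitrary initial state. Put $\xi(t)=x(t)-u$, $v(t)=\alpha(P(u)-p(t))$ and $A=\limsup|\xi(t)|$. We may assume $A>3\ell$. Since $\xi$ takes finitely many values, $|\xi(t)|\le A$ from some time $t_0$ on. Also, for some sign $\sigma$, we have $\sigma\xi(t)=A$ at infinitely many times $t>t_0$, which we call peaks.

The step into a peak is not a move in direction $-\sigma$. By L2 and L1, $\sigma(F(p(t))-u)\ge A-3\ell>0$. Since $F$ is nonincreasing and $\alpha$-Lipschitz,

$$\sigma v(t)\ge A-3\ell\quad\text{at every peak}. \tag{5}$$

Because $P(u)\ge0$, (3) gives at all times

$$\sigma v(t+1)\le[(1-g)\sigma v(t)-g\sigma\xi(t)]^+. \tag{6}$$

*a) A First Bound:* Let $a_j=g(1-g)^{j-1}$, so that $\sum_{j\ge1}a_j=1$ and $\sum_{j\ge1}ja_j=1/g$. At a peak $t$, L1 gives $-\sigma\xi(t-j)\le(j+1)\ell-A$. Iterating (6), we obtain as $t\to\infty$

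$$\sigma v(t)\le\sup_{k\ge0}\sum_{j=1}^ka_j\big((j+1)\ell-A\big)+o(1)\le\big[(1+1/g)\ell-A\big]^++o(1).$$

The last step holds because the terms change sign at most once, from negative to positive. Comparing with (5),

$$g(A-2\ell)\le\ell/2. \tag{7}$$

*b) Removing the Stepsize:* For a peak $t$, let $t_1$ be the last time in $[t_0,t]$ with $\sigma v\le0$, or $t_0$ if there is none. On $(t_1,t]$ we have $\sigma(F(p)-u)\ge0$. During this period, by L2, the rule moves in direction $\sigma$ whenever $\sigma\xi\le-\ell$. A step from $\sigma\xi>-\ell$ leaves $\sigma\xi>-3\ell$. Hence, by L1,

$$-\sigma\xi(t_1+j)\le3\ell+[A-2\ell-j\ell]^+,\qquad0\le j\le t-t_1.$$

At most $(A-\ell)/\ell$ of these brackets are positive. Iterating (6) from $t_1$ and using (7),

$$\sigma v(t)\le3\ell+g(A-2\ell)\frac{A-\ell}{\ell}+o(1)\le3\ell+\frac{A-\ell}2+o(1).$$

Together with (5), this gives $A\le11\ell\le22r$. ■

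### Single-Source-Single-Link

The rule does not rely on the competitor. When the source is alone, it again works at every stepsize allowed by [11].

**Theorem 3:** Let a ladder source be alone on a link of capacity $c\in I$, and let $0<\gamma<2/\alpha$. From every initial state,

$$\limsup_t|x(t)-c|\le\frac{32\,r}{2-\gamma\alpha}.$$

**Proof.** Put $g=\gamma\alpha$, $d_0=8\ell/(2-g)>4\ell$, and

$$G(i)=\sum_{j<i}(w_j-c)+\tfrac12(w_i-c).$$

*a) Long Runs Decrease $G$:* Suppose that $x(t)=w_a$, that the step into time $t\ge1$ was not an upward move, and that the source then climbs without interruption to $w_b$. Then $p(t)\ge\theta_{a+1}$ and $p(t+b-a)<\theta_{b-1}$. If $d=w_b-w_a\ge d_0$, it follows from (1) and C2 that

$$\gamma\big(G(b)-G(a)-d/2\big)=\gamma\sum_{j=a}^{b-1}(w_j-c)<\theta_{b-1}-\theta_{a+1}\le-\frac{d-4\ell}{\alpha}.$$

Thus $G(b)-G(a)<d/2-(d-4\ell)/g\le0$. Descents are symmetric. The projection in (1) is inactive during a descent, because each downward move requires a positive price.

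*b) Confinement:* Among the rungs visited infinitely often, let $b$ maximize $G$. Suppose $w_b\ge c+d_0$. The source cannot stay above $c$ forever, since the price would diverge and the source would settle at $w_1<c+\ell$.

Take a late time with $x\le c$, and consider the maximal climb that ends at the next visit to $w_b$. Let it start at $w_a$. If $w_a>c$, the source has just come down from $w_{a+1}$, and the rising price turns it back there. Then $b=a+1$, contrary to the choice of the visit. So $w_a\le c$, and a) gives $G(a)>G(b)$, a contradiction. The case $w_b\le c-d_0$ is symmetric, with the price falling to zero if the source stays below $c$. Hence $|w_b-c|<d_0$.

Choose $k$ with $c\in\overline{J_k}$. Then $|w_{k+j}-c-j\ell|\le\ell$, and summation gives

$$|G(k+j)-G(k)-\ell j^2/2|\le\ell|j|.$$

So $G(i)\le G(b)$ implies $|i-k|\le|b-k|+2$. Every rung visited infinitely often therefore satisfies $|w_i-c|\le d_0+4\ell\le2d_0$. ■

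### Multiple-Source-Multiple-Link

**Theorem 4:** Let every source of a feasible network use its ladder rule. Suppose that the optimal rates satisfy $m_s+2r_s\le x_s^*\le M_s-2r_s$ for all $s$. There is $\gamma_0>0$, depending on the network and its sources, such that for $0<\gamma\le\gamma_0$ and every initial state,

$$\limsup_t\sum_s\frac{(x_s(t)-x_s^*)^2}{\alpha_s}\le81\kappa\sum_s\frac{r_s^2}{\alpha_s}.$$

**Proof.** The constants in $O(\gamma)$ below depend neither on $t$ nor on the initial state.

*a) An Averaged Problem:* For each source put $z_0=w_1$, $z_N=w_N$, and $z_i=(w_i+w_{i+1})/2$ for $0<i<N$. Let $\tilde U$ be a concave function on $[w_1,w_N]$ with slope $\theta_i$ on $[z_{i-1},z_i]$. With $n(q)=\#\{i:\theta_i>q\}$, the point $z_{n(q)}$ maximizes $\tilde U(x)-qx$.

The problem of maximizing $\sum_s\tilde U_s(x_s)$ subject to $Rx\le c$ is feasible, because $x^*$ lies in its domain. Let $\tilde x$ be a solution, $\tilde D$ the dual function, and $\Pi$ the nonempty set of dual optima. Since $\tilde D$ is convex and piecewise linear, Hoffman's error bound [7] gives $\varepsilon>0$ such that

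$$\tilde D(p)-\min_{p'\ge0}\tilde D(p')\ge\varepsilon\operatorname{dist}(p,\Pi)\qquad\text{for all }p\ge0. \tag{8}$$

*b) The Prices Approach $\Pi$:* Prices move by $O(\gamma)$ per step. So the path price of a source during $[t-N,t+1]$ lies in an interval $[q_-,q_+]$ of length $O(\gamma)$. Put $a=n(q_+)$ and $b=n(q_-)$. During this period the rule points upward at rungs $i\le a$ and downward at rungs $i>b$. Hence $x(t)=w_i$ with $a\le i\le b+1$, which gives

$$|x_s(t)-F_s(q_s(t))|\le2\ell_s+O(\gamma). \tag{9}$$

Moreover, $\bar x=(x(t)+x(t+1))/2$ equals $z_j$ for some $a\le j\le b$. It therefore maximizes $\tilde U(x)-q(t)x$ up to $O(\gamma)$.

Let $\tilde p$ be the point of $\Pi$ nearest to $p(t)$, at distance $d(t)$. Evaluating the Lagrangian at the vector $\bar x$ gives

$$\tilde D(\tilde p)\ge\tilde D(p(t))-O(\gamma)+\langle p(t)-\tilde p,\ R\bar x-c\rangle.$$

Apply (1) twice, using (8) and the nonexpansiveness of the projection. This yields

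$$d(t+2)^2\le d(t)^2-4\gamma\varepsilon\,d(t)+O(\gamma^2).$$

Since $d$ changes by $O(\gamma)$ per step, $\limsup d(t)=O(\gamma)$.

*c) Comparison of the Optima:* Take any $\tilde p\in\Pi$, and put $\tilde q=R^{\mathsf T}\tilde p$ and $u_s=F_s(\tilde q_s)$. Since $\tilde x_s$ maximizes $\tilde U_s(x)-\tilde q_sx$, the construction gives $|\tilde x_s-u_s|\le2\ell_s$. Let $p^*$ be an optimal price of the original problem. Its path prices are $P_s(x_s^*)$, so complementary slackness gives

$$\sum_s(\tilde q_s-P_s(x_s^*))(\tilde x_s-x_s^*)=\langle\tilde p,c-Rx^*\rangle+\langle p^*,c-R\tilde x\rangle\ge0.$$

Replacing $\tilde q_s$ by $P_s(u_s)$ does not decrease the left side. Indeed, the two differ only if $\tilde q_s>P_s(m_s)$, where $\tilde x_s=w_1\le x_s^*$, or if $\tilde q_s<P_s(M_s)$, where $\tilde x_s=w_N\ge x_s^*$.

Write $P_s(u_s)-P_s(x_s^*)=-\nu_s(u_s-x_s^*)$ with $1/\alpha_s\le\nu_s\le\kappa/\alpha_s$. We obtain

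$$\sum_s\nu_s(u_s-x_s^*)^2\le2\sum_s\nu_s\ell_s|u_s-x_s^*|.$$

In the norm $\|z\|^2=\sum_sz_s^2/\alpha_s$, Cauchy–Schwarz gives $\|u-x^*\|\le2\sqrt\kappa\,\|\ell\|$. By (9) and b), $\limsup\|x(t)-x^*\|\le8\sqrt\kappa\,\|r\|+O(\gamma)$, which is at most $9\sqrt\kappa\,\|r\|$ for small $\gamma$. ■

It remains to compute $r$ for the two error models of [13].

## V. Fixed-Precision Prices

Let $K(w,q)=\lfloor2^nq\rfloor$. An interval longer than both $1$ and $\alpha2^{-n}$ contains an integer, and its image under $P$ contains a jump, so it is not blind. An open interval of length $\min\{H,\alpha2^{-n}/\kappa\}$ has at most one jump in its image, so one of its halves is blind. Hence

$$r\asymp\min\{H,\ 1+\alpha2^{-n}\}.$$

When $1\le\alpha2^{-n}\le H$, the per-source error $\alpha2^{-n}$ used in [13] is thus of the best possible order.

## VI. Resolution of Quantized Marking

In this section the feedback is (2), and we add one assumption:

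**C3:** $2m\le M\le\kappa m$.

Then $H\asymp m$ and $B:=\alpha/m\ge1$. The *marked-fraction rule* of [13] takes $x(t+1)$ to be an integer nearest to $F(K/x(t))$. No choice of utility lets this rule beat the order of the known bound.

**Theorem 5:** Under C1–C3, the marked-fraction rule cannot have accuracy less than $\frac19\min\{H,B/(2\kappa^2)\}$.

**Proof.** Otherwise choose $\delta$ strictly between its accuracy and this number. By Theorem 1, $\delta>1/6$. Choose $u$ so that $Q'=[u-4\delta,u+5\delta]$ lies in the interior of $I$.

By Lemma 1, there is a time $t$ at which $|x(t+1)-u|\le\delta$ and $K(x(t),\cdot)$ has a jump $\theta\in P(Q')$. The estimate $\hat p=K/x(t)$ satisfies $|F(\hat p)-u|\le\delta+1/2\le4\delta$, so $\hat p\in P(Q')$ as well. But $x(t)\hat p$ is an integer and $x(t)\theta\in\mathbb Z+\frac12$. Thus

$$\frac1{2M}\le|\hat p-\theta|\le\frac{9\delta\kappa}{\alpha}.$$

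This gives $9\delta\ge B/(2\kappa^2)$, a contradiction. ■

To describe the optimum, put $\beta=P(m)$ and

$$\lambda=\min_{k\ge1,\ a}\ \max\{k,\ B|k\beta-a|\}, \tag{10}$$

where $k$ and $a$ are integers. Dirichlet's theorem [4] provides $k\le\sqrt B$ and $a$ with $|k\beta-a|\le1/\sqrt B$. Hence $1\le\lambda\le\sqrt B$. Fix a minimizing pair $(a,k)$, which is necessarily coprime, and define

$$\phi(u)=k\,uP(u)-au-\frac k2,\qquad h=\max_{u\in I}\operatorname{dist}(\phi(u),\mathbb Z).$$

**Theorem 6:** Under C1–C3, with $\rho=\min\{H,\ \lambda+hB/\lambda\}$,

$$\frac{\rho}{8\kappa^2}\le r\le4\kappa^2\rho.$$

The proof groups the rounding thresholds along lines of rational slope, a standard device for lattice points near a curve [8].

**Proof.** Call $(w,u)\in I^2$ a *threshold pair* if $w\in\mathbb Z$ and $wP(u)\in\mathbb Z+\frac12$. An open interval $J$ is blind exactly when $J^2$ contains no threshold pair. Put

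$$\Phi(w,u)=kwP(u)-aw-k/2.$$

Then $\Phi(u,u)=\phi(u)$, and $\Phi$ is an integer at every threshold pair. By C2 and C3, $|P(u)-\beta|\le\kappa(\kappa-1)/B$. So on $I^2$,

$$|\partial_w\Phi-(k\beta-a)|\le\frac{\kappa(\kappa-1)k}{B},\qquad\frac kB\le|\partial_u\Phi|\le\frac{\kappa^2k}{B}. \tag{11}$$

In particular, both partial derivatives are at most $\kappa^2\lambda/B$ in absolute value.

*a) Gaps between Level Sets:* Suppose $h>0$, and let $u_0$ attain the maximum that defines it. Take an open $J\subset I$ of length $\min\{H,hB/(2\kappa^2\lambda)\}$ with $u_0\in\overline J$. On $J^2$ we have $|\Phi-\phi(u_0)|<h$, so $\Phi$ is never an integer. Thus $J$ is blind.

*b) Gaps between Pairs:* Let $(w,u)$ and $(w',u')$ be distinct threshold pairs at distance $d$ in the maximum norm. If $w=w'$, then $|P(u)-P(u')|\ge1/M$, so $d\ge B/\kappa^2\ge\lambda/\kappa^2$. If $w'>w$, the integers $k'=w'-w\le d$ and $a'=w'P(u')-wP(u)$ satisfy

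$$B|k'\beta-a'|=B\,\big|k'(\beta-P(u'))+w(P(u)-P(u'))\big|\le2\kappa^2d,$$

and (10) gives $\lambda\le2\kappa^2d$.

Hence, if $J$ is open and has length $\min\{H,\lambda/(2\kappa^2)\}$, then $J^2$ contains at most one threshold pair, and one half of $J$ is blind. Together with a), this proves the lower bound.

*c) Finding a Pair:* Let $D=2\kappa^2(\lambda+hB/\lambda)$. Let $J\subset I$ have center $u_0$ and length greater than $2D$, and let $j$ be an integer nearest to $\phi(u_0)$.

If $\lambda\le2\kappa^2k$, put $w_0=u_0$, so that $|\Phi(w_0,u_0)-j|\le h$. Otherwise $\lambda=B|k\beta-a|$, and (11) gives $|\partial_w\Phi|\ge\lambda/(2B)$. We then choose a real $w_0$ within $2hB/\lambda$ of $u_0$ with $\Phi(w_0,u_0)=j$. In both cases,

$$|w_0-u_0|\le2hB/\lambda,\qquad|\Phi(w_0,u_0)-j|\le2\kappa^2kh/\lambda.$$

Since $a$ and $k$ are coprime, some integer $w$ within $k/2$ of $w_0$ satisfies $aw+j\equiv0\pmod k$. This $w$ lies in $J$, and

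$$|\Phi(w,u_0)-j|\le\frac{2\kappa^2kh}{\lambda}+\frac{\kappa^2\lambda k}{2B}\le\frac kB\,D.$$

By (11), there is $u$ within $D$ of $u_0$ with $\Phi(w,u)=j$. Then $wP(u)-\frac12=(aw+j)/k$ is an integer, so $J$ is not blind. Hence $r\le\min\{H,2D\}$. ■

### Quadratic and Power Utilities

**Corollary 1:** Assume C1–C3. Suppose also that $xP(x)$ is twice continuously differentiable, with $|(xP(x))''|\ge1/(\kappa\alpha)$ on $I$. Then

$$r\asymp\min\{m,B/\lambda\}\ \ge\ \min\{m,\sqrt B\}.$$

**Proof.** If $\lambda>4\kappa^2k$, then (11) gives $|\phi'|\ge\lambda/(2B)$. Otherwise $k\gtrsim\lambda$, and $|\phi''|\ge k/(\kappa\alpha)$ gives $\max\phi-\min\phi\ge kH^2/(8\kappa\alpha)$. In both cases $\phi(I)$ is an interval of length $\gtrsim m\lambda/B$, so $h\gtrsim\min\{1,m\lambda/B\}$. Now apply Theorem 6 and $\lambda\le B/\lambda$. ■

Consider the utility simulated in [13], with $P(x)=(M_0-x)/(M_0-m_0)$, on any range $[m,2m]\subseteq[m_0,M_0]$. The pair $a=k=1$ gives $\lambda=1$, so $r\asymp\min\{m,B\}$. *For this utility, no source algorithm improves the order of the error.* Theorem 1 gives this conclusion even if the source may use all of $[m_0,M_0]$.

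The same order holds for $P(x)=bx^{-\nu}$ with fixed $\nu>0$, $\nu\ne1$, where the constants now also depend on $\nu$. Here $(xP)''=(1-\nu)U''$, and the pair $a=0$, $k=1$ gives $\lambda\le\max\{1,\kappa/\nu\}$.

Typical quadratic utilities behave differently. For $\beta_0\in(0,1)$, let $\mu$ be the supremum of those $\nu$ for which $\operatorname{dist}(k\beta_0,\mathbb Z)\le k^{1-\nu}$ holds for infinitely many $k$. This is the irrationality exponent of $\beta_0$, except that rationals receive the value $\infty$. We always have $\mu\ge2$, with equality for almost every $\beta_0$ [4].

**Corollary 2:** Fix $\beta_0,\tau\in(0,1)$. Let $U(x)=\beta_0x-x^2/(2\alpha)$ on $[m,2m]$, where $m=\lceil\alpha^\tau\rceil$ and $\alpha\to\infty$. Put

$$\tau^*=\frac{\mu-1}{2\mu-1}\in\Big[\frac13,\frac12\Big],$$

with $\tau^*=1/2$ if $\mu=\infty$. Then $r/m\to0$ if $\tau>\tau^*$, and $\limsup r/m>0$ if $\tau<\tau^*$. If $\tau\le1/3$, then $r\asymp m$ for every $\beta_0$.

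**Proof.** C1–C3 hold with $\kappa=2$ for large $\alpha$. Since $\beta=\beta_0-1/B$, replacing $\beta$ by $\beta_0$ in (10) changes $\lambda$ by a factor of at most 2.

If $\nu>\mu$, then $k^{\nu-1}\operatorname{dist}(k\beta_0,\mathbb Z)$ is bounded away from zero, and hence so is $\lambda^\nu/B$. If $1<\nu<\mu$, then for infinitely many $k$ the choice $B\asymp k^\nu$ gives $\lambda\lesssim k$. Thus $\liminf\log\lambda/\log B=1/\mu$.

By Corollary 1,

$$r/m\asymp\min\{1,\ B^{(1-2\tau)/(1-\tau)}/\lambda\}.$$

The exponent decreases in $\tau$ and equals $1/\mu$ at $\tau^*$. This proves the first claims. The last follows from $\lambda\le\sqrt B$. ■

For almost every $\beta_0$ and $1/3<\tau\le1/2$, the marked-fraction rule therefore errs by a constant fraction of the window in the test network, while the relative error of the ladder rule tends to zero. By Theorem 3, a lone ladder source with fixed $\gamma\alpha<2$ then eventually keeps the load within $o(c)$ of a capacity $c\in I$. For $\tau<1/2$, this capacity is far below the threshold of [13].

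### Logarithmic Utilities

Let $U(x)=b\log x$ on $[m,2m]$, with $0<b<m/5$. Then $\kappa=4$, $B=4m/b$ and $B\beta=4$. The minimum in (10) is $\lambda=4$, attained at $a=0$, $k=1$, and $\phi=b-\frac12$ is constant. Theorem 6 gives

$$r\asymp\min\Big\{m,\ 1+\frac mb\operatorname{dist}\big(b,\mathbb Z+\tfrac12\big)\Big\}.$$

The weight $b$ is the unrounded number of marks per window at equilibrium. With $b=2$, every rule has worst-case error proportional to the window. With $b=2.5$, every pair $(w,w)$ is a threshold pair and $r=1$. The ladder rule then has an accuracy of 22 packets, however large the window is.

### Marking with an Offset

If the marks may be computed from $[q+\omega]^+$ for a constant $\omega$, as in dithering, the square-root gain is available for every utility satisfying C1–C3 with $B\ge2\kappa^2$. Choose $\omega$ so that $\beta+\omega=\beta_1:=(\sqrt5-1)/2$. Then $P+\omega$ takes values in $[0,1]$, and Theorem 6 applies to it. The standard bound $k\operatorname{dist}(k\beta_1,\mathbb Z)\ge1/3$ gives $\lambda^2\ge B/3$, so $r\asymp\min\{m,\sqrt B\}$.

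## VII. Conclusion and Future Work

On a link shared with an exactly informed competitor, the best accuracy of a source is the length of its longest blind interval, up to absolute constants. Memory and randomization gain at most a constant factor. For fixed-precision prices this length has the order used in [13]. For quantized marking under C1–C3 it is given by Theorem 6, and the optimal threshold exponent for quadratic utilities lies between $1/3$ and $1/2$.

Three questions remain open. Theorem 4 needs small stepsizes, and we do not know whether the ladder rule tolerates the full range of [11] in general networks. Our lower bound uses a competitor that simply follows the price, so it does not cover sources that are designed jointly to signal through the link. Finally, we have treated deterministic rounding only. Random marks can be averaged over time, so in that model the question becomes a tradeoff between accuracy and speed of response.
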